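\documentclass[11pt]{article}
\usepackage[top=1in,bottom=1.1in,left=1in,right=1in]{geometry}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}

\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\diam}{diam}

\begin{document}

\title{The critical radius for proximal minimization of $p$-energies\\ in CAT$(\kappa)$ spaces}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We consider Dirichlet problems for $p$-energies of Jost type, for maps into a complete CAT$(\kappa)$ space, $\kappa>0$, of radius at most $R/\sqrt{\kappa}$. Let $R_p=\arcsin\sqrt{p-1}+\sqrt{(p-1)(2-p)}$ for $1\le p\le2$ and $R_p=\pi/2$ for $p\ge2$. For every $R>R_p$ we construct a compact target and an energy on a finite graph with a nonglobal local minimum that traps the proximal point algorithm and its splitting variant when the steps are small. The constant is sharp. If $p>1$, $R<R_p$ and the kernel links the domain to its boundary, then the energy has a unique minimum point, and the proximal point algorithm with nonsummable steps converges strongly to it. So does the splitting algorithm if, in addition, the kernel is bounded and the steps tend to zero.
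\end{abstract}

\section{Introduction}

The proximal point algorithm of Martinet \cite{Mar70} and Rockafellar \cite{Roc76} minimizes a convex function by iterating its resolvents. Ba\v{c}\'{a}k \cite{Bac13,Bac14} extended it, together with a splitting version for finite sums, to CAT$(0)$ spaces, and Ohta and P\'{a}lfia \cite{OhtPal15} treated positive upper curvature bounds. For a complete CAT$(\kappa)$ space $X$ with $\kappa>0$ and all distances less than $\pi/(2\sqrt\kappa)$, Kimura and Kohsaka \cite{KimKoh16} defined a resolvent in which the squared distance is replaced by $\psi(d(x,y))$, where
\begin{equation}\label{def-KK}
\psi(t)=\frac1\kappa\left(\frac{1}{\cos(\sqrt\kappa t)}-\cos(\sqrt\kappa t)\right).
\end{equation}
Esp\'{i}nola and Nicolae \cite{EspNic16} obtained three convergence theorems for this resolvent. They concern the proximal point algorithm (see also \cite{KimKoh17}), the resolvent itself as its parameter tends to infinity and, in compact spaces, the splitting algorithm.

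A main application of resolvents in CAT$(0)$ spaces is to Jost's energies \cite[Chapter 4]{Jos97}, which are the case $p=2$ of
\begin{equation}\label{def-E}
E(u)=\iint_{M\times M}h(s,s')\,d(u(s),u(s'))^p\,d\mu(s)\,d\mu(s'),\qquad u:M\to X.
\end{equation}
When $X$ is CAT$(0)$, so is $L^2(M,X)$, and $E$ is convex. Esp\'{i}nola and Nicolae suggested that their resolvent theorem might apply similarly for $\kappa>0$, in a suitable CAT$(\kappa)$ space of functions. The difficulty is that $d^p$ is not jointly convex on any spherical cap, however small. The same issue arises in image processing: Weinmann, Demaret and Storath \cite{WeiDemSto14} apply the splitting algorithm to functionals of this kind with values in spheres, and prove convergence for Hadamard manifolds.

For $p=2$, the uniqueness theory of harmonic maps is known to extend to all radii less than $\pi/(2\sqrt\kappa)$, by work of J\"{a}ger and Kaul \cite{JagKau79}, Kendall \cite{Ken90} and Serbinowski \cite{Ser}. Lytchak and Petrunin \cite{LytPet21} explained this through a nonexpansive retraction of $X\times X$ onto its diagonal. The same radius guarantees uniqueness of $p$-barycenters for $p\ge2$ \cite{Afs11,Yok17}, and quantitative versions for $p=2$ were recently given in \cite{BouBruStr26,Sch26}. Fardoun and Regbaoui \cite{FarReg12} proved uniqueness of $p$-harmonic maps with sufficiently small range in a manifold. We know of no sharp radius for $1<p<2$.

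Here we show that the three theorems of \cite{EspNic16} have counterparts for the Dirichlet problem for \eqref{def-E} whenever the radius of $X$ is less than $R_p/\sqrt\kappa$, where
\begin{equation}\label{def-Rp}
R_p=\inf_{0<a<\pi/2}\big(a+(p-1)\cot a\big)=
\begin{cases}
\arcsin\sqrt{p-1}+\sqrt{(p-1)(2-p)}, & 1\le p\le 2,\\
\pi/2, & p\ge2.
\end{cases}
\end{equation}
This requires $p>1$, a connectivity condition on $h$ and, for splitting, that $h$ be bounded (Theorems \ref{thm-ppa} and \ref{thm-splitting}). For every larger radius we construct an energy on a finite graph for which both algorithms fail with small steps (Theorem \ref{thm-example}). Its target is built from two spherical caps glued along a polygon. No geodesic metric compatible with the topology of the space of maps makes this energy convex, and for $p\le1.16$ the target can be chosen to satisfy the diameter assumption of \cite{EspNic16}. We do not decide the case of radius exactly $R_p/\sqrt\kappa$ when $1<p<2$.

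Three ideas in the proofs are borrowed. Moving midpoints towards the center of a ball is Serbinowski's device for $p=2$ (see \cite{Ser,BFHMSZ20}), and we determine how far to move them for $p<2$. The passage from midpoints to chains follows the treatment of bicombings by Descombes and Lang \cite{DesLan15} and Basso \cite{Bas24}. The use of the Moreau envelope as a Lyapunov function comes from Davis and Drusvyatskiy \cite{DavDru19}.

\section{Preliminaries}

We refer to \cite{Bri99} for CAT$(\kappa)$ spaces. We write $(1-t)x+ty$ for the point of the geodesic segment $[x,y]$ at distance $td(x,y)$ from $x$. A space $X$ has {\it radius at most $R$} if there is $q\in X$ with $d(q,x)\le R$ for all $x\in X$. Multiplying the metric by $\sqrt\kappa$ reduces all our statements to $\kappa=1$, and the proofs are written in this case.

Let $X$ be a complete CAT$(1)$ space of radius at most $R<\pi/2$. It is uniquely geodesic, and $d(x,\cdot)$ is convex on each ball about $x$ of radius less than $\pi/2$. The CAT$(1)$ inequality for the triangles $\Delta(x,x',y')$ and $\Delta(x,y,y')$ shows that
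\begin{equation}\label{unif-cont}
d\big((1-t)x+tx',(1-t)y+ty'\big)\to0\quad\text{uniformly as }d(x,y)+d(x',y')\to0.
\end{equation}

We use two theorems of Reshetnyak. The {\it majorization theorem} \cite{Res68} implies that for every geodesic quadrilateral in $X$ of perimeter less than $2\pi$ there is a quadrilateral in the unit sphere $\mathbb S^2$ with the same side lengths, in which the distance between any two boundary points is at least the distance between the corresponding points of $X$. The {\it gluing theorem} \cite[Theorem II.11.1]{Bri99} states that two CAT$(1)$ spaces glued along isometric complete convex subsets form a CAT$(1)$ space. We also need the two-point inequality (see \cite{BalCarLie94})
\begin{equation}\label{two-point}
\left(\frac{|a+b|^p+|a-b|^p}{2}\right)^{2/p}\ge a^2+(p-1)b^2,\qquad a,b\in\mathbb R,\quad 1\le p\le2.
\end{equation}

Let now $X$ be a bounded complete CAT$(\kappa)$ space, $(M,\mu)$ a probability space and $B\subseteq M$ a measurable set. All maps into $X$ are assumed measurable with separable range, and are identified if they agree almost everywhere. Given $g:B\to X$, let $\mathcal U$ be the set of maps $u:M\to X$ with $u=g$ on $B$. It is complete for the metric
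\[D(u,v)=\left(\int_M d(u(s),v(s))^2\,d\mu(s)\right)^{1/2},\]
and convergence in $\mathcal U$ always refers to $D$. A {\it kernel} is a nonnegative symmetric function $h\in L^1(M\times M)$. The associated {\it $p$-energy} $E:\mathcal U\to[0,\infty)$ is given by \eqref{def-E} and is continuous by dominated convergence. The kernel is {\it linked} (to $B$) if every measurable $A\subseteq M\setminus B$ with $h=0$ almost everywhere on $A\times(M\setminus A)$ is a null set. For a finite weighted graph, this means that each vertex is joined to $B$ by a path.

A {\it perturbation} is a function $\psi(t)=G(t^2)$, where $G$ is convex and $C^2$ on $[0,\diam(X)^2]$, $G(0)=0$ and $G'(0)=1$. Then, for some $C>0$,
\begin{equation}\label{psi-prop}
\psi(t)\ge t^2,\qquad 0\le\psi'(t)\le Ct,\qquad |\psi'(t)-2t|\le Ct^2.
\end{equation}
One example is $t^2$. If $\diam(X)<\pi/(2\sqrt\kappa)$, another is \eqref{def-KK}, which is a power series in $t^2$ with nonnegative coefficients. For $\lambda>0$ and $w\in\mathcal U$, the {\it resolvent} of $E$ is
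\begin{equation}\label{def-res}
J_\lambda w=\argmin_{u\in\mathcal U}\left[E(u)+\frac1\lambda\Psi_w(u)\right],\qquad \Psi_w(u)=\int_M\psi\big(d(u(s),w(s))\big)\,d\mu(s).
\end{equation}

We close the section with two elementary facts.

\begin{lemma}\label{lemma-linked}
Let $h$ be linked and let $\varphi_j:M\to[0,\pi]$ be measurable functions vanishing on $B$. If $\iint h(s,s')|\varphi_j(s)-\varphi_j(s')|^\nu\to0$ for some $\nu\ge1$, then $\varphi_j\to0$ in $L^2(M)$.
\end{lemma}
\begin{proof}
By H\"{o}lder's inequality we may take $\nu=1$. Let $\varphi$ be the weak $L^2$ limit of a subsequence. As the functions are uniformly bounded, we may test against integrable functions. Testing $\varphi_j(s)-\varphi_j(s')$ against $h(s,s')(\varphi(s)-\varphi(s'))$ gives $\iint h(s,s')(\varphi(s)-\varphi(s'))^2=0$. Since $h$ is linked, $\{\varphi>0\}$ is a null set. Hence $\int\varphi_j\to0$, and $\int\varphi_j^2\le\pi\int\varphi_j\to0$.
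\end{proof}

\begin{lemma}\label{lemma-seq}
Let $V_j\ge0$ and $\lambda_j>0$ satisfy $\lambda_j\to0$, $\sum_j\lambda_j=\infty$ and $V_{j+1}\le V_j-c\lambda_jV_j^2+C\lambda_j^2$ for some $c,C>0$. Then $V_j\to0$.
\end{lemma}
\begin{proof}
Fix $\tau>0$. For all large $j$, $V_j\ge\tau$ implies $V_{j+1}\le V_j-c\tau^2\lambda_j/2$, while $V_j<\tau$ implies $V_{j+1}\le2\tau$. So the sequence falls below $\tau$ at some large index and never exceeds $2\tau$ afterwards.
\end{proof}

\section{Main results}

In the first three lemmas, $p>1$ and $X$ is a complete CAT$(1)$ space with a point $q$ such that $d(q,x)\le R<R_p$ for all $x\in X$. The letters $c$ and $C$ denote positive constants that depend only on the data of the problem and may change from line to line. We begin with a substitute for the midpoint of two nearby points.

\begin{lemma}\label{lemma-mid}
There exist $\eta>0$ and points $m(x,y)\in X$, defined whenever $d(x,y)\le\eta$, such that
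\begin{equation}\label{mid-near}
d\big(m(x,y),\tfrac12x+\tfrac12y\big)\le Cd(x,y)^2
\end{equation}
and, for any two such pairs and every $\nu\ge\min\{p,2\}$,
\begin{equation}\label{mid-ineq}
d\big(m(x,y),m(x',y')\big)^2+c\big(d(x,y)-d(x',y')\big)^2\le\left(\frac{d(x,x')^\nu+d(y,y')^\nu}{2}\right)^{2/\nu}.
\end{equation}
\end{lemma}
\begin{proof}
Power means increase with the exponent and $R_p=R_2$ for $p\ge2$, so we may assume $\nu=p\le2$. Put $\eps=p-1$ and $F(t)=\max\{1+t^2,t^2/\eps\}$. For $p<2$ the two expressions agree at $t=\tan a$, where $\sin^2a=\eps$. Thus
\[\int_0^\infty\frac{dt}{F(t)}=a+\eps\cot a=R_p,\]
and the integral equals $R_p$ for $p=2$ as well. Choose $\theta>1$ with $\theta^2R<R_p$. The solution of $Y'=\theta^2F(Y)$, $Y(0)=0$, then exists and is $C^1$ on $[0,R]$, and $Y(r)\ge\tan r$. Define
\[\rho(r,\delta)=r-\frac{\delta^2}{2}Y(r).\]
There is $\delta_0\in(0,1)$ such that on $[0,R]\times[0,\delta_0]$ we have $0\le\rho\le r$ and
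\begin{equation}\label{eikonal}
\frac{\rho_r^2}{\cos^2\delta}+\theta\rho_\delta^2\le1,\qquad \rho_r^2+\frac\theta\eps\rho_\delta^2\le1,\qquad \sin\rho\le\cos\delta\,\sin r,
\end{equation}
where subscripts denote partial derivatives. Indeed, up to $O(\delta^4)$ the first two left-hand sides are $1-\delta^2(Y'-1-\theta Y^2)$ and $1-\delta^2(Y'-\theta Y^2/\eps)$, and both brackets are at least $\theta^2-\theta$. For the third, concavity gives $\sin\rho\le\sin r-\frac12\delta^2Y(r)\cos r\le(1-\frac12\delta^2)\sin r$.

If $\delta=d(x,y)/2<\delta_0$, let $z=\frac12x+\frac12y$ and $r=d(q,z)$. Define $m=m(x,y)$ as the point of $[q,z]$ at distance $\rho=\rho(r,\delta)$ from $q$. Then \eqref{mid-near} is clear. We use primes for the objects associated with $(x',y')$, and write $H^2$ for the right-hand side of \eqref{mid-ineq}. We first prove that, for $(x,y)$ fixed and $H\to0$,
\begin{equation}\label{mid-inf}
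d(m,m')^2+\eps\left(1-1/\theta\right)(\delta'-\delta)^2\le H^2+o(H^2).
\end{equation}

Let $\bar x,\bar y,\bar y',\bar x'\in\mathbb S^2$ majorize the quadrilateral $x,y,y',x'$. We may keep $\bar x$ and $\bar y$ fixed. Identify the tangent planes along $[\bar x,\bar y]$ with $\mathbb R^2$ by a parallel orthonormal frame whose first vector points from $\bar x$ to $\bar y$, and write
\[\bar x'=\exp_{\bar x}(\xi-\zeta),\qquad \bar y'=\exp_{\bar y}(\xi+\zeta).\]
If $\delta=0$, choose the frame so that $\zeta=(|\zeta|,0)$. To first order, the half-length of the segment changes by $\zeta_1$ and, by the formula for Jacobi fields on $\mathbb S^2$, its midpoint moves by $(\xi_1,\xi_2/\cos\delta)$. Write $\xi=|\xi|(\cos\beta,\sin\beta)$ and put
\[L=\cos^2\beta+\frac{\sin^2\beta}{\cos^2\delta},\qquad K=\frac{\cos^2\beta}{\eps}+\sin^2\beta,\qquad \ell=d(z,z').\]
Then $\delta'-\delta=\zeta_1+o(H)$ and $\ell^2\le L|\xi|^2+o(H^2)$. Let $\zeta_\parallel$ and $\zeta_\perp$ be the components of $\zeta$ along $(\cos\beta,\sin\beta)$ and $(-\sin\beta,\cos\beta)$. The numbers $d(x,x')^2$ and $d(y,y')^2$ equal $(|\xi|\mp\zeta_\parallel)^2+\zeta_\perp^2$, and $H^2$ is their power mean of order $p/2\le1$. This mean is superadditive, so \eqref{two-point} and the Cauchy--Schwarz inequality give
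\begin{equation}\label{mid-lower}
H^2\ge|\xi|^2+\eps\zeta_\parallel^2+\zeta_\perp^2\ge|\xi|^2+\frac{\zeta_1^2}{K}\ge\frac{\ell^2}{L}+\frac{(\delta'-\delta)^2}{K}-o(H^2).
\end{equation}

Averaging the first two inequalities in \eqref{eikonal} with weights $\sin^2\beta$ and $\cos^2\beta$ yields $L\rho_r^2+\theta K\rho_\delta^2\le1$. Since $|r'-r|\le\ell=O(H)$, the Cauchy--Schwarz inequality shows that
\[(\rho'-\rho)^2\le\frac{(r'-r)^2}{L}+\frac{(\delta'-\delta)^2}{\theta K}+o(H^2).\]
Let $\alpha$ be the angle at $\bar q$ in a comparison triangle for $\Delta(q,z,z')$, chosen arbitrarily if $rr'=0$. By the law of cosines and the CAT$(1)$ inequality,
\begin{align*}
\sin^2\frac\ell2&=\sin^2\frac{r'-r}2+\sin r\sin r'\sin^2\frac\alpha2,\\
\sin^2\frac{d(m,m')}2&\le\sin^2\frac{\rho'-\rho}2+\sin\rho\sin\rho'\sin^2\frac\alpha2.
\end{align*}
Using the third inequality in \eqref{eikonal} and $\cos^2\delta\le1/L$, we get
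\[d(m,m')^2\le(\rho'-\rho)^2+\cos^2\delta\,\big(\ell^2-(r'-r)^2\big)+o(H^2)\le\frac{\ell^2}{L}+\frac{(\delta'-\delta)^2}{\theta K}+o(H^2).\]
Together with \eqref{mid-lower} and $K\le1/\eps$, this proves \eqref{mid-inf}.

Finally, let $x_t=(1-t)x+tx'$ and $y_t=(1-t)y+ty'$. By \eqref{unif-cont}, there is $\eta>0$ such that $d(x,y),d(x',y')\le\eta$ implies $d(x_t,y_t)<2\delta_0$ for all $t\in[0,1]$. Take $c=\eps(1-1/\theta)/4$. By \eqref{mid-inf}, the curve $t\mapsto\big(m(x_t,y_t),\sqrt c\,d(x_t,y_t)\big)$ in $X\times\mathbb R$ has pointwise Lipschitz constant at most $H$ at every $t$. It is therefore $H$-Lipschitz, which gives \eqref{mid-ineq}.
\end{proof}

Distant points can now be joined by chains that take the place of geodesics.

\begin{lemma}\label{lemma-chain}
For every sufficiently large $n$ there are continuous maps $\sigma_0,\dots,\sigma_n:X\times X\to X$ with $\sigma_k(x,x)=x$ such that, at every $(x,y)$,
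\[\sigma_0=x,\quad\sigma_n=y,\quad d(\sigma_{k-1},\sigma_{k+1})\le\eta,\quad\sigma_k=m(\sigma_{k-1},\sigma_{k+1})\quad(0<k<n),\]
and $d(x,\sigma_1)\le C/n$, with $C$ independent of $n$.
\end{lemma}
\begin{proof}
Take $n\ge3$ so large that $\tau=\pi^p/n\le(\eta/2)^p$. Let $S$ be the set of all $(z_0,\dots,z_n)\in X^{n+1}$ such that, for all relevant $k$,
\[d(z_k,x)^p\le k\tau,\qquad d(z_k,y)^p\le(n-k)\tau,\qquad d(z_{k-1},z_k)^p\le\tau.\]
This set is closed and contains the uniform subdivision of $[x,y]$. Let $T$ replace each $z_k$, $0<k<n$, by $m(z_{k-1},z_{k+1})$. By \eqref{mid-ineq} and the identity $m(z,z)=z$, the map $T$ preserves the first two conditions, as well as the third for $1<k<n$. For $k=1$ and $k=n$ the third follows from the first two. Hence $T(S)\subseteq S$. Again by \eqref{mid-ineq}, $T$ is a contraction with ratio $\cos^{1/p}(\pi/n)$ for the complete metric
\[\max_{0<k<n}\frac{d(z_k,z_k')}{\sin^{1/p}(k\pi/n)}.\]
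Let $(\sigma_k(x,y))_k$ be its fixed point, which is constant if $x=y$. The sequence $d(\sigma_k(x,y),\sigma_k(x',y'))^p$ is convex in $k$, so each $\sigma_k$ is continuous.

Put $a_k=d(x,\sigma_k)$, $\bar a_k=\frac12(a_{k-1}+a_{k+1})$ and $e_k=d(\sigma_{k-1},\sigma_{k+1})$. Then
\[a_k^2\le\tfrac12(a_{k-1}^2+a_{k+1}^2)-ce_k^2\qquad\text{and}\qquad a_k\le\bar a_k+Ce_k^2.\]
The first inequality is \eqref{mid-ineq} with $\nu=2$. If $a_{k-1},a_{k+1}\le1$, the second follows from \eqref{mid-near} and the convexity of $d(x,\cdot)$. Otherwise $\bar a_k>1/2$, and the first gives $a_k^2\le\bar a_k^2+e_k^2/4\le(\bar a_k+e_k^2/4)^2$. Consequently, $a_k+(C/c)a_k^2$ is convex in $k$. It vanishes at $k=0$, so $a_1\le(\pi+C\pi^2/c)/n$.
\end{proof}

\begin{lemma}\label{lemma-res}
For any kernel and any perturbation, the minimum in \eqref{def-res} is attained at exactly one point. If the kernel is linked, then $E$ has a minimum point $u^*$ and no other local minimum point, every minimizing sequence converges to $u^*$, and for all $w\in\mathcal U$ and $\lambda>0$,
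\begin{equation}\label{slope}
\lambda\big(E(J_\lambda w)-E(u^*)\big)\le C\,D(J_\lambda w,w).
\end{equation}
\end{lemma}
\begin{proof}
For $u,v\in\mathcal U$, let $u_k=\sigma_k(u,v)\in\mathcal U$ and $e_k(s)=d(u_{k-1}(s),u_{k+1}(s))$. Put $\bar p=\max\{p,2\}$. For $a,b\ge0$ in a bounded range, $(a^2+b^2)^{p/2}\ge a^p+cb^{\bar p}$. So \eqref{mid-ineq} with $\nu=p$ gives
\begin{equation}\label{conv-E}
E(u_k)+c\iint h(s,s')|e_k(s)-e_k(s')|^{\bar p}\le\tfrac12E(u_{k-1})+\tfrac12E(u_{k+1}).
\end{equation}
Since $G$ is convex and $G'\ge1$, \eqref{mid-ineq} with $\nu=2$ and $x'=y'=w(s)$ gives
\begin{equation}\label{conv-Psi}
\Psi_w(u_k)+c\|e_k\|_2^2\le\tfrac12\Psi_w(u_{k-1})+\tfrac12\Psi_w(u_{k+1}).
\end{equation}

Let $\Phi=E+\Psi_w/\lambda$ or, if $h$ is linked, $\Phi=E$. Fix a large even $n$ and let $u$ and $v$ run through two minimizing sequences for $\Phi$. As $\Phi(u_k)$ is convex in $k$, all the values $\Phi(u_k)$ tend to $\inf\Phi$. Hence $\|e_k\|_2\to0$, by \eqref{conv-E} and \eqref{conv-Psi} in the first case, and by \eqref{conv-E} and Lemma \ref{lemma-linked} in the second. Therefore $D(u,v)\le\sum_{k\text{ odd}}\|e_k\|_2\to0$. It follows that all minimizing sequences are Cauchy and have the same limit, which is the unique minimum point of $\Phi$.

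Suppose $h$ is linked and take $v=u^*$. For all large $n$ we have
\[E(u_1)\le E(u)-\frac1n\big(E(u)-E(u^*)\big)\qquad\text{and}\qquad D(u,u_1)\le\frac Cn,\]
so no $u\ne u^*$ is a local minimum point. If $u=J_\lambda w$, then its minimality and \eqref{psi-prop} give
\[\frac\lambda n\big(E(u)-E(u^*)\big)\le\Psi_w(u_1)-\Psi_w(u)\le\frac Cn\left(D(u,w)+\frac1n\right).\]
Multiplying by $n$ and letting $n\to\infty$ proves \eqref{slope}.
\end{proof}

We obtain counterparts of the first two convergence theorems in \cite{EspNic16}.

\begin{theorem}\label{thm-ppa}
Let $p>1$, $\kappa>0$ and $R<R_p$, and let $X$ be a complete CAT$(\kappa)$ space of radius at most $R/\sqrt\kappa$. Suppose $E:\mathcal U\to[0,\infty)$ is a $p$-energy with linked kernel and $\psi$ is a perturbation. Then $E$ has a minimum point $u^*$ and no other local minimum point. For every $u_0\in\mathcal U$, $J_\lambda u_0\to u^*$ as $\lambda\to\infty$. Moreover, if $\lambda_n>0$ and $\sum_n\lambda_n=\infty$, then the sequence $u_{n+1}=J_{\lambda_n}u_n$ converges to $u^*$.
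\end{theorem}
\begin{proof}
By Lemma \ref{lemma-res}, it is enough to show that the energies converge to $E(u^*)$. For $J_\lambda u_0$ this follows from \eqref{slope}, since $D\le\pi$. Put $b_n=E(u_n)-E(u^*)$. The definition of the resolvent and \eqref{psi-prop} give $D(u_n,u_{n+1})^2\le\lambda_n(b_n-b_{n+1})$, so by \eqref{slope},
\[\lambda_nb_{n+1}^2\le C(b_n-b_{n+1}).\]
Thus $(b_n)$ is nonincreasing and $\sum_n\lambda_nb_{n+1}^2<\infty$, which forces $b_n\to0$.
\end{proof}

For the splitting algorithm, write $h=h_1+\dots+h_N$ as a sum of kernels, which need not be linked. On a finite graph one may take one kernel for each edge. Let $E^i$ and $J^i_\lambda$ be the corresponding energies and resolvents. Given $u_0\in\mathcal U$ and positive numbers $\lambda_j$, set
\begin{equation}\label{alg-splitting}
u_{jN+i}=J^i_{\lambda_j}u_{jN+i-1},\qquad j\ge0,\quad 1\le i\le N.
\end{equation}
The case $N=1$ is the proximal point algorithm.

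\begin{lemma}\label{lemma-var}
Let $X$ be a complete CAT$(1)$ space of radius at most $R<\pi/2$ and let $\psi$ be a perturbation. For $x,y,z\in X$ and $y_t=(1-t)y+tz$,
\[\limsup_{t\searrow0}\frac{\psi(d(x,y_t))-\psi(d(x,y))}{t}\le d(x,z)^2-d(y,z)^2+Cd(x,y)^2.\]
\end{lemma}
\begin{proof}
Let $b=d(x,y)$ and $l=d(y,z)$. The claim is clear if $bl=0$. It is also clear if $b\ge\pi/2-R$, because the quotients are uniformly bounded. Otherwise $\Delta(x,y,z)$ has a comparison triangle, with angle $\alpha$ at $\bar y$. By the CAT$(1)$ inequality and \eqref{psi-prop}, the left-hand side is at most $-\psi'(b)l\cos\alpha=-2bl\cos\alpha+O(b^2)$. The segment $[\bar y,\bar x]$ stays within distance $\pi/2+R<\pi$ of $\bar z$, so Taylor's formula for $d(\cdot,\bar z)^2$ gives $d(x,z)^2=l^2-2bl\cos\alpha+O(b^2)$, uniformly.
\end{proof}

\begin{theorem}\label{thm-splitting}
Let $p>1$, $\kappa>0$ and $R<R_p$, and let $X$ be a complete CAT$(\kappa)$ space of radius at most $R/\sqrt\kappa$. Suppose $E$ is a $p$-energy whose kernel is linked and bounded, and $\psi$ is a perturbation. If $\lambda_j\to0$ and $\sum_j\lambda_j=\infty$, then for every $u_0\in\mathcal U$ the sequence \eqref{alg-splitting} converges to the minimum point of $E$.
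\end{theorem}
\begin{proof}
Let $x_t$ and $y_t$, $t\in[0,1]$, be geodesics of lengths $l_1$ and $l_2$, and let $f(t)=d(x_t,y_t)^p$. By \eqref{mid-near} and \eqref{mid-ineq}, for small $\tau$,
\[f(t)\le\tfrac12f(t-\tau)+\tfrac12f(t+\tau)+C(l_1^2+l_2^2)\tau^2.\]
Hence $f(t)+C(l_1^2+l_2^2)t^2$ is convex. As $h$ is bounded, integration shows that for $v,z\in\mathcal U$ and the pointwise combination $v_t=(1-t)v+tz$,
\begin{equation}\label{semiconvex}
E^i(v_t)\le(1-t)E^i(v)+tE^i(z)+CtD(v,z)^2.
\end{equation}

Each $E^i$ is Lipschitz. So, if $v=J^i_\lambda w$, the inequality $D(v,w)^2\le\lambda(E^i(w)-E^i(v))$ gives $D(v,w)\le C\lambda$. Moreover,
\[0\le\lambda\big(E^i(v_t)-E^i(v)\big)+\Psi_w(v_t)-\Psi_w(v).\]
Divide by $t$ and let $t\searrow0$. By \eqref{semiconvex}, Lemma \ref{lemma-var} and Fatou's lemma for bounded functions,
\[D(v,z)^2\le D(w,z)^2-\lambda\big(E^i(v)-E^i(z)\big)+C\lambda D(v,z)^2+C\lambda^2.\]
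Put $w_j=u_{jN}$. All points of the $j$th cycle are within $C\lambda_j$ of $w_j$, so summing over the cycle gives, for a constant $C_1$,
\begin{equation}\label{cycle}
D(w_{j+1},z)^2\le(1+C_1\lambda_j)D(w_j,z)^2-\lambda_j\big(E(w_j)-E(z)\big)+C\lambda_j^2.
\end{equation}

Let $A=C_1+1$ and let $z_j$ be the minimum point of $E+AD(w_j,\cdot)^2$, which exists by Lemma \ref{lemma-res} for the perturbation $t^2$. Set
\[D_j=D(w_j,z_j),\qquad V_j=E(z_j)-E(u^*)+AD_j^2.\]
Since $E(w_j)-E(z_j)\ge AD_j^2$, \eqref{cycle} with $z=z_j$ yields
\[V_{j+1}\le E(z_j)-E(u^*)+AD(w_{j+1},z_j)^2\le V_j-A\lambda_jD_j^2+C\lambda_j^2.\]
By \eqref{slope} and $D_j\le\pi$, we have $V_j\le CD_j$. Lemma \ref{lemma-seq} now shows that $V_j\to0$. Thus $(z_j)$ is a minimizing sequence and $D_j\to0$, so $w_j\to u^*$. The steps within a cycle tend to zero, hence $u_n\to u^*$.
\end{proof}

We now show that $R_p$ cannot be increased in either theorem. In the example, the resolvents may have several values, and \eqref{alg-splitting} stands for an arbitrary choice among them.

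\begin{theorem}\label{thm-example}
Let $p\ge1$, $\kappa>0$ and $R>R_p$. There exist a compact CAT$(\kappa)$ space $X$ of radius at most $R/\sqrt\kappa$ and a $p$-energy $E$, with $M$ finite and linked kernel, that has a strict local minimum point $x$ with $E(x)>\min E$. For any perturbation and any decomposition of the kernel into $N\ge1$ kernels, there are $\lambda_*>0$ and a neighborhood $U$ of $x$ such that every sequence \eqref{alg-splitting} with $u_0\in U$ and $\sup_j\lambda_j\le\lambda_*$ satisfies $E(u_k)\ge E(x)$ for all $k$.
\end{theorem}
\begin{proof}
By \eqref{def-Rp}, there is $a\in(0,\pi/2)$ with
\begin{equation}\label{choice-a}
(p-1)\cot a<R-a.
\end{equation}
Fix $a'$ with $a<a'<\min\{R,\pi/2\}$. We will choose first a large even integer $n$ and then $r\in(a,a')$ close to $a$. Put $b=R-r$ and $\phi=2\pi/n$.

Let $S\subset\mathbb S^2$ be the closed cap with center $q$ and radius $a'$. For $i\in\mathbb Z/n\mathbb Z$, let $\gamma_i$ be the unit speed meridian from $q$ with longitude $i\phi$, and let $P$ be the convex polygon with vertices $\gamma_i(a)$. Glue two copies of $S$ along $P$. We regard $\gamma_i$ as lying in the first copy for $i$ even and in the second for $i$ odd, and put $x_i=\gamma_i(r)$. Attach at $\gamma_i(a')$ a segment of length $R-a'$ with free end $y_i$, and at $x_i$ a segment of length $b$ with free end $y_i'$. By the gluing theorem, the result is a compact CAT$(1)$ space $X$. All its points are within $R$ of $q$. For weights $\omega,\omega'>0$, define on $X^n$
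\[E_0(u)=\sum_i\big(d(u_i,u_{i+1})^p+\omega\,d(u_i,y_i)^p\big),\qquad E(u)=E_0(u)+\omega'\sum_id(u_i,y_i')^p.\]
Then $E$ is a $p$-energy with linked kernel on a graph with $n$ free vertices and $2n$ boundary vertices, carrying the uniform measure. Let $x=(x_i)$.

We first compute the distance between points $v$ and $w$ of the two caps, with $v$ near $x_i$ and $w$ near $x_{i+1}$. It equals $\min_{z\in P}(d(v,z)+d(z,w))$. View both points in $\mathbb S^2$. Let $\Gamma$ be the great circle containing the side $[\gamma_i(a),\gamma_{i+1}(a)]$ of $P$, let $e$ be the midpoint of this side, and let $\tilde w$ be the reflection of $w$ in $\Gamma$. Since $P$ and $w$ lie on opposite sides of $\Gamma$, we have $d(z,w)\ge d_{\mathbb S^2}(z,\tilde w)$ for $z\in P$. So the minimum is at least $d_{\mathbb S^2}(v,\tilde w)$, with equality if $[v,\tilde w]$ meets the side. The reflection of $\gamma_{i+1}$ in $\Gamma$ is the image of $\gamma_i$ under the half-turn $z\mapsto2\langle z,e\rangle e-z$. For $r$ close to $a$, the segment $[x_i,\tilde x_{i+1}]$ therefore crosses $\Gamma$ transversally at $e$. Hence
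\[d(v,w)=d_{\mathbb S^2}(v,\tilde w)\]
for all such $v,w$ close enough to $x_i,x_{i+1}$. In particular, $E_0$ is smooth near $x$ as long as each $u_i$ stays in its cap.

Let $f_0,f_1,f_2$ be the coordinates of $e$ in an orthonormal basis of $\mathbb R^3$ whose first two vectors are $\gamma_i(r)$ and $\gamma_i'(r)$. For small $t,t'$, the distance $\Lambda(t,t')=d(\gamma_i(r+t),\gamma_{i+1}(r+t'))$ in $X$ satisfies
\[\cos\Lambda(t,t')=2(f_0\cos t+f_1\sin t)(f_0\cos t'+f_1\sin t')-\cos(t-t').\]
With $\ell=\Lambda(0,0)\in(0,\pi)$, this gives $\cos\Lambda(t,-t)=\cos\ell+2f_2^2\sin^2t$ and
\begin{equation}\label{Lambda}
\partial_t\Lambda(0,0)=\partial_{t'}\Lambda(0,0)=-\frac{2f_0f_1}{\sin\ell},\qquad\Lambda(t,-t)=\ell-\frac{2f_2^2}{\sin\ell}\,t^2+O(t^4).
\end{equation}
The vector $e$ is a positive multiple of $\gamma_i(a)+\gamma_{i+1}(a)$. So, as $r\searrow a$, $(f_0,f_1,|f_2|)$ tends to a positive multiple of
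\[\big(2-(1-\cos\phi)\sin^2a,\ -(1-\cos\phi)\sin a\cos a,\ \sin a\sin\phi\big),\]
and
\[Q:=-\frac{f_0f_1}{f_2^2}\longrightarrow\frac{2-(1-\cos\phi)\sin^2a}{1+\cos\phi}\cot a.\]
The last expression tends to $\cot a$ as $n\to\infty$. By \eqref{choice-a}, we can thus fix $n$ and $r$ so that $Q>0$ and $(p-1)Q<b$. Set
\[\omega=\frac{4\ell^{p-1}f_2^2\,Q}{b^{p-1}\sin\ell}.\]
Since $d(\gamma_i(r+t),y_i)=b-t$, \eqref{Lambda} shows that the derivative of $E_0$ at $x$ vanishes when $u_i$ moves along $\gamma_i$. It also vanishes in the perpendicular direction, by reflection in $\gamma_i$. So $x$ is a critical point of $E_0$ on the product of the caps.

Now move the even vertices outwards and the odd ones inwards, by setting $u_i(t)=\gamma_i(r+(-1)^it)$. By \eqref{Lambda},
\begin{align*}
\frac{E_0(u(t))}{n}&=\Lambda(t,-t)^p+\frac\omega2\big((b-t)^p+(b+t)^p\big)\\
&=\frac{E_0(x)}{n}+\frac{2p\,\ell^{p-1}f_2^2}{b\sin\ell}\big((p-1)Q-b\big)t^2+O(t^4).
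\end{align*}
The coefficient of $t^2$ is negative. Fix $t$ with $E_0(u(t))<E_0(x)$, and then $\omega'\in(0,\omega)$ so small that $E(u(t))<E(x)$. Then $E(x)>\min E$.

To see that $x$ is a local minimum point of $E$, let $u$ be close to $x$ and put $t_i=d(u_i,x_i)$. If $u_i\in[x_i,y_i']$, replacing $u_i$ by $x_i$ shortens its distances to $u_{i\pm1}$, and so lowers $E$ by at least
\[\omega(b+t_i)^p+\omega'(b-t_i)^p-(\omega+\omega')b^p\ge(\omega-\omega')pb^{p-1}t_i.\]
After these replacements all coordinates lie in the caps, where $E_0$ differs from $E_0(x)$ by $O(\sum_it_i^2)$. Each coordinate that was not replaced satisfies $d(u_i,y_i')^p=(b+t_i)^p\ge b^p+pb^{p-1}t_i$. Therefore there is $c_0>0$ such that
\begin{equation}\label{sharp}
E(u)\ge E(x)+c_0D(u,x)\quad\text{for all $u$ near $x$.}
\end{equation}

It remains to consider the algorithms. If $v$ is near $x$, each segment $[v_i,x_i]$ lies either in a cap or in $[x_i,y_i']$. Along $(1-t)v+tx$, every summand of $E$ is then a smooth function of $t$ with second derivative $O(D(v,x)^2)$. Hence \eqref{semiconvex} holds for $z=x$ and $v$ near $x$. The energies $E^i$ are Lipschitz, and Lemma \ref{lemma-var} applies in a small closed ball about each $x_i$. These were the only facts used to derive \eqref{cycle}. So \eqref{cycle} holds with $z=x$ whenever $w_j=u_{jN}$ is near $x$ and $\lambda_j$ is small.

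Choose $\varrho>0$ such that $C_1\varrho\le c_0/2$ and these local statements, including \eqref{sharp}, hold within distance $2\varrho$ of $x$. Choose $\lambda_*$ so small that each cycle stays within $\varrho/2$ of its starting point. If $D(w_j,x)\le\varrho/2$, then $D(w_{j+1},x)\le\varrho$. If $\varrho/2\le D(w_j,x)\le\varrho$, then \eqref{cycle} and \eqref{sharp} give
\[D(w_{j+1},x)^2\le D(w_j,x)^2-\tfrac14c_0\varrho\lambda_j+C\lambda_j^2\le D(w_j,x)^2,\]
after decreasing $\lambda_*$ if necessary. A sequence starting within $\varrho$ of $x$ thus remains within $2\varrho$ of $x$, where $E\ge E(x)$.
\end{proof}

\begin{remark}
A local minimum of a convex function is global. Hence the energy in Theorem \ref{thm-example} is not convex for any geodesic metric that induces the topology of $\mathcal U$. If $1\le p\le1.16$, then $R_p<\pi/4$, and taking $R<\pi/4$ gives $\diam(X)<\pi/(2\sqrt\kappa)$. For these exponents, both algorithms fail with the perturbation \eqref{def-KK} for a target that satisfies the assumptions of \cite{EspNic16}.
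\end{remark}

\begin{remark}
Uniqueness of the global minimum point also fails for $R>R_p$. Add $\tau\sum_id(u_i,x_i)^p$ to $E$, and let $W$ be an open ball about $x$ on which \eqref{sharp} holds. The minimum over $X^n\setminus W$ is continuous in $\tau$, is less than $E(x)$ for $\tau=0$ and tends to infinity with $\tau$. When it equals $E(x)$, the new $p$-energy has the isolated minimum point $x$ and at least one other.
\end{remark}

\begin{remark}
The constant $R_p$ is also critical for the $\ell^p$ version of the retraction theorem \cite[Corollary 1.2]{LytPet21}. If $R<R_p$ and $n$ is even, the map $\sigma=\sigma_{n/2}$ of Lemma \ref{lemma-chain} satisfies, on all of $X\times X$,
\[\sigma(x,x)=x,\qquad d\big(\sigma(x,y),\sigma(x',y')\big)^p\le\tfrac12d(x,x')^p+\tfrac12d(y,y')^p.\]
The space in Theorem \ref{thm-example} admits no such map. Otherwise, iterating $v\mapsto\sigma(x,v)$ coordinatewise from a minimum point of $E$ would produce points that converge to the local minimum point $x$ and have energy less than $E(x)$.
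\end{remark}

\end{document}
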